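# The Price of Stopping the Drift: Regularized Mutual Information Bounds with a Shared Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized mutual information (MI) bounds keep the additive constant of the critic from drifting. Over unrestricted critics, this leaves the optimum unchanged. Contrastive learning, however, scores a pair by $f(x)\cdot f(y)$ with one shared encoder, and such a critic cannot subtract an arbitrary constant. We ask how much information is then lost by stopping the drift. For i.i.d. sequences, the regularized bounds miss a constant fraction of the MI whenever the lautum information is smaller than the MI. For symmetric channels this criterion is exact, and we find the whole trade-off between drift and information. Among all bit-flip sources on which the unregularized Donsker–Varadhan bound reaches $S$ nats, the worst-case optimum is asymptotically $\frac32(2\lambda)^{-1/3}S^{2/3}$ for ReMINE and $\sqrt{2S\log S}$ for NWJ. For general sources it can be arbitrarily close to zero. The limitations hold at every embedding dimension and with infinite data.

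## 1 Introduction

Variational bounds on MI turn the measurement of dependence into the training of a critic (Belghazi et al., 2018; Poole et al., 2019). The Donsker–Varadhan (DV) bound behind MINE is unchanged when a constant is added to the critic. Choi and Lee (2022) observed that this constant drifts during training, and they proposed to hold it in place with a penalty on the log-normalizer. Their Theorem 1 shows that the supremum over all critics is still the MI.

Their contrastive benchmark uses a smaller class of critics, namely $f(x)\cdot f(y)$. On that benchmark the regularized NWJ and TUBA estimates fall well short of the true MI, although the same losses are nearly exact on the supervised benchmark, which has the same MI. This suggests a question: **does a shared encoder need the drift, and if so, how much of it?**

We show that it does, and we determine how much. We first compute the exact optimum of these losses on the contrastive benchmark, where NWJ and TUBA lose at most one nat. We then turn to sequences, where the loss can be proportional to the MI, and locate the threshold at which this happens. Finally, we prove a square-root law with a sharp constant. Under bit-flip noise with arbitrary dependence between the bits, a log-normalizer of size $1\le b\ll S$ always suffices to certify about $2\sqrt{bS}$ of the $S$ available nats, and for some such sources no encoder certifies more.

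## 2 Background & Related works

**Sources and tied critics.** Alphabets are finite and logarithms are natural. A *source* is the law $\mathbb P$ of two views $X,Y\in\mathcal X$ that are i.i.d. given a latent variable. Let $\mathbb Q$ be the product of its marginals, and put
$$I=D_{\rm KL}(\mathbb P\|\mathbb Q),\qquad L=D_{\rm KL}(\mathbb Q\|\mathbb P),\qquad \chi^2=\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}-1\Big)^2 .$$
Here $I$ is the MI and $L$ is the *lautum information* (Palomar and Verdú, 2008).

A critic is *tied* if $T(x,y)=f(x)\cdot f(y)$ for some encoder $f$ of any dimension. Equivalently, $T$ is a positive semidefinite (PSD) matrix. Cosine similarity at any temperature is included.

**MI bounds as penalties on the offset.** Define the *offset* and the DV value of a critic by
$$c(T)=\log\mathbb E_{\mathbb Q}e^{T},\qquad D(T)=\mathbb E_{\mathbb P}T-c(T).$$
The offset is the term that drifts. The DV inequality (Donsker and Varadhan, 1975) states that every distribution $\mathbb P'$ satisfies
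$$\mathbb E_{\mathbb P'}T\le D_{\rm KL}(\mathbb P'\|\mathbb Q)+c(T).\tag{1}$$
Each objective we study equals $D(T)-\pi(c(T))$ for a continuous *penalty* $\pi:\mathbb R\to[0,\infty)$.

| Objective | $\pi(c)$ |
|---|---|
| MINE | $0$ |
| ReMINE | $\lambda(c-C^*)^2$ |
| NWJ (Nguyen et al., 2010) | $e^{c-1}-c$ |
| TUBA with $a(y)=1$ (Poole et al., 2019) | $e^c-1-c$ |
| ReNWJ, ReTUBA | the two rows above, plus $\lambda(c-1)^2$ and $\lambda c^2$ respectively |

We call $\pi$ *superlinear* if $\pi(c)/c\to\infty$ as $c\to\infty$. With $\lambda>0$, every row except the first is superlinear. Taking suprema over tied critics, set
$$V_\pi=\sup_T\,[D(T)-\pi(c(T))],\qquad S=\sup_T D(T),\qquad S_b=\sup_{c(T)\le b}D(T).$$
Thus $V_\pi\le S\le I$, and $S-V_\pi$ is the price of the penalty.

**Expressiveness of inner products.** It is known that pointwise MI need not be PSD (Allen et al., 2019), although it sometimes becomes PSD after a constant is added (Huh et al., 2024). The closest earlier work is Okuno et al. (2019). They give an $L^1$ lower bound for approximating the negative squared distance by inner products. They also show that $f(x)\cdot f(y)-\beta$ approximates any conditionally positive definite kernel as $\beta\to\infty$. A learned bias is part of SigLIP (Zhai et al., 2023), and Stellwag et al. (2026) explain it through the range of scores available at a given temperature. These works concern representing a prescribed score. We bound the information certified by *every* tied critic, at any temperature, including critics that look nothing like the pointwise MI.

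**Cost of self-normalization.** A squared log-normalizer penalty was used for language models by Devlin et al. (2014). Andreas et al. (2015) bound its likelihood cost from above by shrinking the parameters, and they ask for lower bounds in terms of a simple property of the target. Their model has one normalizer per input, so our results answer an analogue of their question. Our Theorem 5(a) also shrinks a critic, but it needs a quadratic decay of the offset that convexity alone does not give.

**Borrowed tools.** Our upper bounds use nonnegative expansions of PSD kernels, in the spirit of Delsarte (1973). The constant $\varphi$ below is Hoeffding's (1963). The optimality of simplex embeddings for class data is familiar from Graf et al. (2021). Theorem 5(a) combines Griffiths' inequalities with two standard devices: duplicating a spin system (Ginibre, 1970), and splitting off the span of the large Fourier coefficients, as in additive combinatorics.

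## 3 Ceilings of MI Bounds

The obstruction is already visible in Jensen's inequality. A tied critic satisfies
$$c(T)\ \ge\ \mathbb E_{\mathbb Q}T=\|\mathbb Ef(X)\|^2\ \ge\ 0.\tag{2}$$
So the default target $C^*=0$ of ReMINE is met only by the zero critic. Informative tied critics must carry a positive offset, and the penalty charges them for it.

**Contrastive learning benchmark.** In the benchmark of Choi and Lee, each image has one of $K\ge2$ equally likely labels, and $X,Y$ are independent draws from the same class. Then $I=\log K$. Let
$$\Lambda(a)=\log\frac{e^a+(K-1)e^{-a/(K-1)}}{K}.$$

**Theorem 1 (Benchmark ceilings).** *Suppose that $c+\pi(c)$ is nondecreasing on $[0,\infty)$. On the contrastive benchmark, whatever the images are,*
$$V_\pi=\sup_{a\ge0}\,\big[a-\Lambda(a)-\pi(\Lambda(a))\big].$$
*In particular, $S=\log K$. The gap $\log K-V_\pi$ lies in $(0,1]$ for TUBA and in $(0,1/e]$ for NWJ, and it tends to the upper endpoint as $K\to\infty$.*

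The representation theorem of Choi and Lee is correct as stated in their main text, where all critics are allowed. Theorem 1 shows that the version in their appendix, which allows any function class, fails for the class used in their benchmark. Proofs of all our results are collected in Appendix A.

## 4 The Cost of Stabilizing the MI Bounds

A bounded loss might be tolerable. We now show that the loss is unbounded once the information is spread over many noisy coordinates.

**A criterion for linear loss.** Let $\mathbb P_s=\mathbb Q+s(\mathbb P-\mathbb Q)$. For $s>1$, this amplifies the dependence between the views. Define
$$\kappa=\min\Big\{\frac{D_{\rm KL}(\mathbb P_s\|\mathbb Q)}{s^2}\ :\ s\ge1,\ \mathbb P_s\text{ is a probability distribution}\Big\}.$$
The product source $\mathbb P^{\otimes n}$ has MI equal to $nI$. Its encoder may be any function of the whole sequence.

**Theorem 2 (Lautum criterion).** *If $L<I$, then $\kappa<I$, and for every $n$ every tied critic for $\mathbb P^{\otimes n}$ satisfies*
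$$D(T)\le n\kappa+\sqrt{2n\chi^2\,c(T)}.\tag{3}$$
*Consequently, $\limsup_n V_\pi(\mathbb P^{\otimes n})/n\le\kappa$ for every superlinear penalty.*

**The exact threshold.** In the *$K$-ary symmetric source*, $X$ is uniform on $K$ symbols. The view $Y$ equals $X$ with probability $p$ and is otherwise uniform on the other symbols. Put $q=1/K$ and assume $q<p<1$. This is the law of two copies of a uniform token, each independently subject to random replacement.

Writing $\mathrm{kl}$ for the binary KL divergence, we have $I=\mathrm{kl}(p\|q)$ and $L=\mathrm{kl}(q\|p)$. Up to a constant, the pointwise MI of $\mathbb P^{\otimes n}$ is a positive multiple of the PSD kernel $\sum_i\mathbf 1\{x_i=y_i\}$. Hence $S(\mathbb P^{\otimes n})=nI$, and **any loss on this source is caused by the penalty**. Let
$$\varphi(t)=\frac{1}{1-2t}\log\frac{1-t}{t},\qquad\varphi(\tfrac12)=2 .$$

**Theorem 3 (Threshold).** *For the $K$-ary symmetric source, $L<I$ if and only if $p<1-q$. For every superlinear penalty,*
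$$\lim_{n\to\infty}\frac{V_\pi(\mathbb P^{\otimes n})}{n}=\begin{cases}\varphi(q)(p-q)^2<I,& p<1-q,\\[2pt] I,& p\ge 1-q.\end{cases}$$

The limit is the same for ReMINE, NWJ, TUBA, ReNWJ and ReTUBA. No fixed choice of $\lambda>0$ or $C^*$ changes it. For $K=2$ there is no first-order loss, while for large $K$ there is one unless the views almost always agree.

**How much drift is needed.** Below the threshold, we can find the value of every offset budget. Let
$$\Delta_t(z)=\mathrm{kl}(z\|t)-\varphi(t)(z-t)^2 .$$
This function is nonnegative and vanishes only at $z=t$ and $z=1-t$ (Lemma 9).

**Theorem 4 (Trade-off).** *Let $q<p<1-q$ and $t^*=\min(p,1-p)$. For every $t\in(q,t^*]$,*
$$\lim_{n\to\infty}\frac1n\,S_{n\Delta_t(q)}(\mathbb P^{\otimes n})=I-\Delta_t(p).$$
*In particular, the least offset per coordinate that certifies $nI-o(n)$ nats is $\Delta_{t^*}(q)>0$.*

**The worst case under bit-flip noise.** A *bit-flip source* is a source in which $X$ is uniform on $\mathbb F_2^m$ and $Y=X+\xi$, with $\xi$ independent of $X$. The length $m$ and the dependence among the bits of $\xi$ are unrestricted. Products of symmetric sources with $K$ a power of two are examples.

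**Theorem 5 (Square-root law).** *Let $\varepsilon>0$.*

*(a) There is $\delta_0>0$, depending only on $\varepsilon$, such that every bit-flip source satisfies*
$$S_b\ge(2-\varepsilon)\sqrt{bS}\qquad\text{whenever }1\le b\le\delta_0S .$$

*(b) For every $I_0>0$, there is a bit-flip source with $S=I=I_0$ and*
$$S_b\le\varepsilon+(2+\varepsilon)\sqrt{bS}\qquad\text{for all }b\ge0 .$$

Let $\underline V_\pi(s)$ be the infimum of $V_\pi$ over bit-flip sources with $S=s$.

**Corollary 6.** *Fix $\lambda>0$ and $C^*$. As $s\to\infty$,*
$$\underline V_\pi(s)\sim\begin{cases}\frac32(2\lambda)^{-1/3}s^{2/3}&\text{for ReMINE},\\[2pt] \sqrt{2s\log s}&\text{for NWJ, TUBA, ReNWJ and ReTUBA}.\end{cases}$$

**The worst case over all sources.** Some assumption on the source is necessary for such a guarantee. If the information is concentrated in a rare subpopulation, almost all of it can be lost.

**Theorem 7 (No general guarantee).** *Suppose that $\pi(c)\to\infty$ as $c\to\infty$, however slowly. For all $I_0,\varepsilon>0$, there is a source with $S=I=I_0$ and $V_\pi\le\varepsilon$.*

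**Recovering the lost information.** Each penalty in Section 2 vanishes at some point $c_0$. The shifted critic $T-\beta$ of Okuno et al. (2019), with $\beta=c(T)-c_0$, therefore has objective value $D(T)$. So one trainable scalar restores the optimum $S$.

A bias fixed in advance only translates $\pi$, and Theorems 2, 3 and 7 still apply to it. On the sources of Theorem 4, a bias that removes the first-order loss of a superlinear penalty must be at least $(\Delta_{t^*}(q)-o(1))n$. The offset can be moved into a bias, but it cannot be made small.

## 5 Numerical Comparisons

We ran no training experiments. The values below come from our formulas or are quoted from Choi and Lee (2022).

### 5.1 Comparison with the Reported Benchmark

Regularization only lowers an objective, so the NWJ and TUBA ceilings of Theorem 1 also apply to ReNWJ and ReTUBA. The last two columns are from Table 2 of Choi and Lee. Their supervised critic is not tied.

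| Dataset | Loss | True MI | Tied ceiling | Reported, contrastive | Reported, supervised |
|---|---|---|---|---|---|
| CIFAR-10 | ReNWJ | 2.303 | 2.074 | 1.910 ± 0.662 | 2.294 |
| CIFAR-10 | ReTUBA | 2.303 | 1.609 | 1.358 ± 0.590 | 2.300 |
| CIFAR-100 | ReNWJ | 4.605 | 4.261 | 4.065 ± 0.255 | 4.586 |
| CIFAR-100 | ReTUBA | 4.605 | 3.660 | 2.731 ± 0.786 | 4.603 |

All four contrastive means lie below their ceilings, and all four supervised means lie above them. The gap forced by Theorem 1 is between one half and three quarters of each contrastive shortfall. The ceilings also rank TUBA below NWJ, although the two bounds are equivalent for unrestricted critics. The reported intervals are wide, and those runs use mini-batches and clipping, so this is only a consistency check.

For ReMINE with $\lambda=0.001$ and $C^*=0$, Theorem 1 gives a gap below $0.04$ on both datasets. A weak quadratic penalty is thus nearly free at these small values of MI.

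### 5.2 Comparison on Token Sequences

For bytes ($K=256$), Theorem 3 gives the following limits in nats per token.

| $p$ | MINE | Any superlinear penalty | Fraction kept |
|---|---|---|---|
| 0.9 | 4.666 | 4.485 | 96% |
| 0.5 | 2.081 | 1.374 | 66% |
| 0.1 | 0.233 | 0.052 | 22% |

## 6 Conclusion

For a shared encoder without a bias, the size of the log-normalizer limits the information that can be certified. Penalizing it costs a bounded amount on the class benchmark and a constant fraction on noisy token sequences. In the worst case, it costs all but a vanishing fraction under bit-flip noise, and essentially everything for general sources. A trainable bias removes this cost and should accompany the regularizer whenever the critic is tied.

## Limitations and Future works

Our results concern population optima and do not address the numerical stability that motivates the regularizer. The constructions in Theorems 3–5 place no limit on the embedding dimension. We prove that $L<I$ is sufficient for a linear loss in general, but necessary only for symmetric sources. We do not know whether Theorem 5(a) extends to additive noise on other groups.

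---

## A Proofs

### A.1 Proof of the benchmark ceilings

*Proof of Theorem 1.* Let $a$ and $a'$ be the $\mathbb Q$-means of a tied critic $T$, conditional on equal and on different labels respectively. Then $a=\mathbb E_{\mathbb P}T$. This is the average squared norm of the class means of $f$, so $a\ge0$. By (2), $a+(K-1)a'\ge0$. Jensen's inequality on the two events gives
$$e^{c(T)}\ge\frac{e^a+(K-1)e^{a'}}K\ge e^{\Lambda(a)}.$$
Since $c+\pi(c)$ is nondecreasing, this proves the upper bound. Equality holds for the simplex critic $a\,(K\mathbf 1\{\text{equal labels}\}-1)/(K-1)$, which is PSD. Also $a-\Lambda(a)\to\log K$ as $a\to\infty$, so $S=\log K$.

Put $C=0$ for TUBA and $C=1$ for NWJ, and substitute $a=\log K+C+z$. The expression to be maximized becomes
$$\log K-(e^z-1-z)-e^{-C}\,\frac{K-1}{K}\,e^{-a/(K-1)}.$$
Its maximum is attained and is below $\log K$. Taking $z=0$ shows that the gap is at most $e^{-C}$. Hence a maximizer has $e^z-1-z\le1$, so $z$ is bounded uniformly in $K$. The last term at the maximizer therefore tends to $e^{-C}$. ∎

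### A.2 Proof of the lautum criterion

**Lemma 8.** *Let $T$ be a tied critic for $\mathbb P^{\otimes n}$, and let $F(s)=\sum_{x,y}T(x,y)\,\mathbb P_s^{\otimes n}(x,y)$. Then $F(s)=\sum_{k=0}^nF_ks^k$ with all $F_k\ge0$. In particular, $F(s)/s$ is convex on $(0,\infty)$. Whenever $\mathbb P_s$ is a probability distribution,*
$$F(s)\le nD_{\rm KL}(\mathbb P_s\|\mathbb Q)+c(T).\tag{4}$$

*Proof.* View $\mathbb P$ and $\mathbb Q$ as matrices. The matrix $\mathbb Q$ is PSD of rank one. If $Z$ is the latent variable, then $\mathbb P-\mathbb Q$ is the covariance matrix of the random vector $(\Pr(X=x\mid Z))_x$, so it is PSD too.

The coefficient of $s^k$ in $\mathbb P_s^{\otimes n}$ is a sum of Kronecker products of these two matrices. It is therefore PSD, and its inner product with $T$ is nonnegative. Each function $s^{k-1}$ with $k\ge0$ is convex on $(0,\infty)$. Inequality (4) is (1). ∎

**Lemma 9.** *(a) Let $\mathbb P\ne\mathbb Q$ be any two distributions with the same finite support. Then $R(s)=D_{\rm KL}(\mathbb P_s\|\mathbb Q)/s^2$ is strictly convex on the interval where $\mathbb P_s$ is a distribution, with $R(0)=\chi^2/2$ and $R'(1)=L-I$.*

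*(b) For $0<t\le\frac12$, the function $R_t(z)=\mathrm{kl}(z\|t)/(z-t)^2$ is strictly convex on $[0,1]$. Its minimum is $\varphi(t)$, attained at $z=1-t$.*

*Proof.* Let $g=d\mathbb P/d\mathbb Q-1$ and $i(s)=\mathbb E_{\mathbb Q}[(1+sg)\log(1+sg)]$. Since $i(0)=i'(0)=0$, Taylor's formula gives
$$R(s)=\int_0^1(1-w)\,\mathbb E_{\mathbb Q}\frac{g^2}{1+swg}\,dw .$$
This is strictly convex in $s$ and equals $\chi^2/2$ at $s=0$. Moreover $i'(1)=\mathbb E_{\mathbb Q}[g\log(1+g)]=I+L$, so $R'(1)=i'(1)-2i(1)=L-I$.

Applied to Bernoulli laws, (a) shows that $R_t$ is strictly convex and that
$$R_t'(z)=\frac{\mathrm{kl}(t\|z)-\mathrm{kl}(z\|t)}{(z-t)^3}\qquad(0<z<1,\ z\neq t).\tag{5}$$
For $t<\frac12$ this vanishes at $z=1-t$. For $t=\frac12$, symmetry gives $R_t'(\frac12)=0$. In both cases $R_t(1-t)=\varphi(t)$. ∎

*Proof of Theorem 2.* Since $L<\infty$, the supports of $\mathbb P$ and $\mathbb Q$ agree, so $\mathbb P_s$ is a distribution for some $s>1$. Lemma 9 gives $R'(1)<0$. Hence $\kappa<R(1)=I$, and by convexity $R\le\chi^2/2$ on $[0,1]$.

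Write $c=c(T)$. If $2c>n\chi^2$, then $D(T)\le nI\le n\chi^2/2\le\sqrt{2n\chi^2c}$, which implies (3). So assume $2c\le n\chi^2$.

By (4), $F_0\le c$ and $F_1u\le nu^2\chi^2/2+c$ for $0<u\le1$. Taking $u=\sqrt{2c/(n\chi^2)}$, or letting $u\to0$ if $c=0$, gives $F_1\le\sqrt{2n\chi^2c}$. Let $v\ge1$ attain $\kappa$. Since the coefficients of $F$ are nonnegative,
$$F(1)\le\frac{F(v)}{v^2}+(1-v^{-2})F_0+F_1\le n\kappa+c+F_1 .$$
As $D(T)=F(1)-c$, this proves (3).

Finally, for any $\eta>0$ we have $\sqrt{2n\chi^2c}\le\eta n+\chi^2c/(2\eta)$. For superlinear $\pi$, the function $\chi^2c/(2\eta)-\pi(c)$ is bounded above on $[0,\infty)$. Thus $V_\pi\le n(\kappa+\eta)+O_\eta(1)$. ∎

### A.3 Proofs for the symmetric source

Here $\mathbb P_s$ is the symmetric source with agreement probability $z_s=q+s(p-q)$. Let $\hat z(x,y)=\frac1n\sum_i\mathbf 1\{x_i=y_i\}$.

**Lemma 10.** *Let $\tau(z)=\sum_{k\ge1}\tau_k(z-q)^k$, where $\tau_k\ge0$ and the series converges at $z=1$. Suppose that $\tau\le\mathrm{kl}(\cdot\|q)+\gamma$ on $[0,1]$. For $0<\eta<1$, the critic $T=(1-\eta)\,n\,\tau(\hat z)$ is tied, and*
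$$c(T)\le(1-\eta)n\gamma+\log\frac2\eta,\qquad\frac1n\,\mathbb E_{\mathbb P^{\otimes n}}T\to(1-\eta)\tau(p).$$

*Proof.* The series converges uniformly on $[0,1]$ because $q\le\frac12$. The kernel $\mathbf 1\{x_i=y_i\}-q$ is PSD, hence so is $\hat z-q$. The Schur product theorem shows that $T$ is PSD.

Under $\mathbb Q^{\otimes n}$, the variable $n\hat z$ is binomial. The two Chernoff bounds give $\Pr(n\,\mathrm{kl}(\hat z\|q)\ge w)\le2e^{-w}$. Integrating,
$$\mathbb E\,e^{(1-\eta)n\,\mathrm{kl}(\hat z\|q)}\le1+\frac{2(1-\eta)}\eta\le\frac2\eta ,$$
which bounds $c(T)$. The limit follows from the law of large numbers. ∎

*Proof of Theorem 3.* By (5), $L-I$ has the sign of $R_q'(p)$, which is the sign of $p-(1-q)$. This proves the first claim.

Suppose $\tau$ satisfies Lemma 10 with $\gamma=0$. For fixed $\eta$, the resulting offsets stay in $[0,\log(2/\eta)]$, where $\pi$ is bounded. Letting $n\to\infty$ and then $\eta\to0$ gives
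$$\liminf_n V_\pi/n\ge\tau(p).\tag{6}$$

i) Let $p<1-q$. By Lemma 9(b), $\kappa=(p-q)^2\min_{z\in[p,1]}R_q(z)=\varphi(q)(p-q)^2$. Theorem 2 gives the upper bound. The lower bound is (6) with $\tau(z)=\varphi(q)(z-q)^2$.

ii) Let $p\ge1-q$, so that $L\ge I$. Since $V_\pi\le nI$, it suffices to find $\tau$ as above with $\tau(p)=I$. Define
$$h(z)=\sum_{k\ge2}\frac{(z-q)^k}{k(k-1)(1-q)^{k-1}} .$$
The series converges at $z=1$, and $h''(z)=1/(1-z)$ on $(0,1)$.

Consider the linear functional $\Gamma(u)=(p-q)u'(p)-2u(p)$. It vanishes on $(z-q)^2$, is positive on $h$, and equals $L-I$ on $\mathrm{kl}(\cdot\|q)$. Set
$$\tau(z)=\tfrac12\alpha_1(z-q)^2+\alpha_2h(z),\qquad\alpha_2=\frac{L-I}{\Gamma(h)}\ge0,$$
with $\alpha_1$ chosen so that $\tau(p)=I$. Let $G=\mathrm{kl}(\cdot\|q)-\tau$. Since $G(p)=\Gamma(G)=0$, both $G$ and $G'$ vanish at $p$. They also vanish at $q$.

By Rolle's theorem, $G''$ has two zeros $z_-<z_+$ in $(q,p)$. Now
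$$z(1-z)\,G''(z)=1-(\alpha_1+\alpha_2)z+\alpha_1z^2 ,$$
so this polynomial equals $(1-z/z_-)(1-z/z_+)$. Hence $\alpha_1=1/(z_-z_+)>0$, and $\tau$ has nonnegative coefficients.

The same factorization shows that $G$ is convex on $[0,z_-]$ and on $[z_+,1]$. Each of these intervals contains a point where $G=G'=0$, so $G\ge0$ on both. On $[z_-,z_+]$, the function $G$ is concave with nonnegative endpoint values. Thus $G\ge0$ on $[0,1]$, and (6) applies. ∎

*Proof of Theorem 4.* Put $\gamma=\Delta_t(q)>0$ and
$$\tau(z)=\mathrm{kl}(z\|q)+\gamma-\Delta_t(z).$$
Since $\mathrm{kl}(z\|q)-\mathrm{kl}(z\|t)$ is affine in $z$, the function $\tau$ is a quadratic polynomial. Its leading coefficient is $\varphi(t)$, and $\tau(q)=0$. By Lemma 9(b), $\tau\le\mathrm{kl}(\cdot\|q)+\gamma$, with equality at $t$ and $1-t$.

i) *Lower bound.* On $[0,t]$, the function $\Delta_t(z)=(z-t)^2(R_t(z)-\varphi(t))$ is a product of nonnegative decreasing functions. So $\tau'(q)=-\Delta_t'(q)\ge0$, and Lemma 10 applies. For large $n$, its critic has $c(T)\le n\gamma$ and
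$$D(T)/n\ge(1-\eta)(\tau(p)-\gamma)-o(1).$$
Here $\tau(p)-\gamma=I-\Delta_t(p)$. Let $\eta\to0$.

ii) *Upper bound.* Let $T$ be tied with $c(T)\le n\gamma$. Adding a nonnegative constant preserves both $D(T)$ and the PSD property, so we may assume $c(T)=n\gamma$. Since $q<t\le p\le1-t$, there are $0<u\le1\le v$ with $z_u=t$ and $z_v=1-t$. By (4),
$$\frac{F(s)}s\le\frac{n\,\tau(z_s)}s\qquad\text{at }s=u\text{ and }s=v .$$
The left side is convex in $s$ by Lemma 8, and the right side is affine. The inequality therefore holds at $s=1$, which gives $D(T)\le n(\tau(p)-\gamma)$.

For the last claim, note that $\Delta_{t^*}(p)=0$. By continuity, every positive budget below $\Delta_{t^*}(q)$ equals $\Delta_t(q)$ for some $t\in(q,t^*)$. For such $t$ we have $\Delta_t(p)>0$. ∎

### A.4 Proof of the square-root law

For $a\in\mathbb F_2^m$, let $\sigma_a(z)=(-1)^{a\cdot z}$. For a vector $J=(J_a)$ with nonnegative entries, define
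$$H_J=\sum_aJ_a\sigma_a,\qquad\psi(J)=\log\Big(2^{-m}\sum_ze^{H_J(z)}\Big),\qquad M_a(J)=\frac{\partial\psi}{\partial J_a}(J).$$
Thus $M_a(J)$ is the mean of $\sigma_a$ under the law proportional to $e^{H_J}$.

We use the Griffiths inequalities (Griffiths, 1967; Kelly and Sherman, 1968). They state that for every $J\ge0$, under this law, $\mathbb E\sigma_a\ge0$ and $\mathrm{Cov}(\sigma_a,\sigma_{a'})\ge0$ for all $a,a'$. In other words, $M_a$ is nonnegative and is nondecreasing in every coordinate of $J$. The next lemma is a short consequence, for which we claim no novelty.

**Lemma 11.** *For $J,J'\ge0$ and $a\ne0$,*
$$\operatorname{artanh}M_a(J+J')\ge\operatorname{artanh}M_a(J)+\operatorname{artanh}M_a(J').$$

*Proof.* On pairs $(z,z')\in\mathbb F_2^{2m}$, start from $H_J(z)+H_{J'}(z')$. Form one system by adding $t\sigma_a(z+z')$, and a second by adding $t\sum_{a'}\sigma_{a'}(z+z')=t2^m\mathbf 1\{z=z'\}$. For $t\ge0$, all coefficients are nonnegative, and those of the second system are at least those of the first. So the mean of $\sigma_a(z)$ is at least as large in the second system.

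Let $t\to\infty$. The first system becomes two independent samples conditioned on $\sigma_a(z)=\sigma_a(z')$. The second becomes the same samples conditioned on $z=z'$. Hence
$$\frac{M_a(J)+M_a(J')}{1+M_a(J)M_a(J')}\le M_a(J+J').$$
The addition formula for $\tanh$ gives the claim. ∎

*Proof of Theorem 5(a).* The functional $D$ is concave and is invariant under translating $x$ and $y$ simultaneously. Averaging over translations preserves the PSD property. So $S$ is the supremum of $D$ over PSD kernels that depend only on $x+y$. These are exactly the kernels $H_J(x+y)$ with $J\ge0$. Writing $\nu_a=\mathbb E\sigma_a(\xi)$, such a critic has offset $\psi(J)$ and DV value
$$D(J)=\langle J,\nu\rangle-\psi(J).$$

Fix $\theta\in(0,1)$. Put $\omega=\operatorname{artanh}(\theta)/\theta$ and $\delta=\sqrt{b/S}$, and assume $\delta<\theta^2/12$. Let $W$ be the span of $\{a:\nu_a\ge\theta\}$, and let $k=\dim W$.

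i) *If $k$ is large, a quadratic critic suffices.* Suppose $k\ge1$. Choose a basis $a_1,\dots,a_k$ of $W$ with $\nu_{a_i}\ge\theta$, and set $H=(\sum_i\sigma_{a_i})^2/(4k)$. This function has nonnegative Fourier coefficients, and $\mathbb EH(\xi)\ge\theta^2k/4$ by Jensen's inequality.

Under the uniform law, the $\sigma_{a_i}$ are independent signs. With $g$ a standard Gaussian,
$$\mathbb E\,e^H=\mathbb E_g\cosh^k\big(g/\sqrt{2k}\big)\le\mathbb E_g\,e^{g^2/4}=\sqrt2 .$$
So the offset is below $1\le b$, and $S_b\ge\theta^2k/4-1$. If $k\ge12\sqrt{bS}/\theta^2$, then $S_b\ge2\sqrt{bS}$ and we are done. From now on, assume $k<12\delta S/\theta^2$.

ii) *Otherwise, the strong correlations can be discarded.* Split any $J\ge0$ as $J'+J''$, with $J'$ supported on $W$ and $J''$ supported off $W$. The subspace $W^\perp$ has density $2^{-k}$, and $H_{J'}$ equals $\sum_aJ'_a$ on it.

The function $e^{H_{J''}}$ has nonnegative Fourier coefficients. Its average over $W^\perp$ is the sum of the coefficients indexed by $W$. That sum is at least the coefficient at $0$, which is $e^{\psi(J'')}$. Restricting the sum in $\psi(J)$ to $W^\perp$ therefore gives
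$$\psi(J)\ge-k\log2+\sum_aJ'_a+\psi(J'').$$
Since $\nu_a\le1$, we obtain $D(J)\le k\log2+D(J'')$.

Now maximize $D$ over vectors supported off $W$ with entries in $[0,B]$. For $B$ large enough, the maximum $D_0$ satisfies
$$S\ge D_0\ge(1-12\delta/\theta^2)\,S>0.\tag{7}$$
Let $J$ be a maximizer. If $J_a>0$, then decreasing $J_a$ cannot increase $D$, so $M_a(J)\le\nu_a<\theta$.

iii) *Shrinking $J$ reduces the offset quadratically.* Let $\ell\ge1$ be an integer, let $w\in[0,1]$, and suppose $J_a>0$. By monotonicity, $0\le M_a(wJ)\le\theta$. Repeated use of Lemma 11, followed by the convexity of $\operatorname{artanh}$ on $[0,\theta]$, gives
$$M_a(wJ/\ell)\le\operatorname{artanh}M_a(wJ/\ell)\le\frac1\ell\operatorname{artanh}M_a(wJ)\le\frac\omega\ell M_a(wJ).$$
Since $\psi(0)=0$, it follows that
$$\psi(J/\ell)=\frac1\ell\int_0^1\langle J,M(wJ/\ell)\rangle\,dw\le\frac\omega{\ell^2}\int_0^1\langle J,M(wJ)\rangle\,dw=\frac{\omega}{\ell^2}\,\psi(J).$$

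iv) *Choice of $\ell$.* Take $\ell=\lfloor\sqrt{\omega\psi(J)/b}\rfloor+1$, so that $\psi(J/\ell)\le b$. Put $A=\langle J,\nu\rangle=D_0+\psi(J)$. Then $A\ge D_0$ and $A\ge2\sqrt{D_0\psi(J)}$, so
$$\frac\ell A\le\frac{\sqrt\omega}{2\sqrt{bD_0}}+\frac1{D_0}.$$
Consequently,
$$S_b\ge\frac A\ell-b\ge\frac{2\sqrt{bD_0}}{\sqrt\omega+2\sqrt{b/D_0}}-b .$$
By (7), the right side divided by $\sqrt{bS}$ tends to $2/\sqrt\omega$ as $\delta\to0$, uniformly over sources. Since $\omega\to1$ as $\theta\to0$, choosing first $\theta$ and then $\delta_0$ small proves (a). ∎

*Proof of Theorem 5(b).* Let $K\ge4$ be a power of two. For large $n$, choose $p>q$ with $n\,\mathrm{kl}(p\|q)=I_0$. The $n$-fold product of this symmetric source is a bit-flip source, and both its MI and its value $S$ equal $I_0$.

As $n\to\infty$ we have $p\to q$, so eventually $p<1-q$ and (3) applies. For one coordinate, $\chi^2=(p-q)^2/(q(1-q))$ and $\kappa=\varphi(q)(p-q)^2$, while $\mathrm{kl}(p\|q)\sim\chi^2/2$. Therefore
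$$n\chi^2\to2I_0,\qquad n\kappa\to2q(1-q)\varphi(q)\,I_0 .$$
Since $q\varphi(q)\to0$ as $K\to\infty$, we can fix $K$ so that the second limit is below $\varepsilon$. For large $n$, (3) then gives $D(T)\le\varepsilon+(2+\varepsilon)\sqrt{c(T)I_0}$ for every tied $T$. ∎

*Proof of Corollary 6.* By (2), $V_\pi\ge S_b-\max_{[0,b]}\pi$. So for $1\le b\le\delta_0s$, Theorem 5 gives
$$(2-\varepsilon)\sqrt{bs}-\max_{[0,b]}\pi\ \le\ \underline V_\pi(s)\ \le\ \varepsilon+\sup_{c\ge0}\big[(2+\varepsilon)\sqrt{cs}-\pi(c)\big].$$

For ReMINE, $\pi(c)$ lies between $(1-\varepsilon)\lambda c^2-O_\varepsilon(1)$ and $(1+\varepsilon)\lambda c^2+O_\varepsilon(1)$. The function $2\sqrt{cs}-\lambda c^2$ has maximum $\frac32(2\lambda)^{-1/3}s^{2/3}$, attained at $c=(2\lambda)^{-2/3}s^{1/3}$. Take $b$ to be this point, let $s\to\infty$, and then let $\varepsilon\to0$.

For the other four objectives, $\pi(c)/e^c$ tends to a positive constant. Taking $b=\frac12\log s$ costs a penalty of $O(\sqrt s)$ and gives the lower bound. For the upper bound, the range $c\le\frac{1+\varepsilon}2\log s$ contributes at most $(2+\varepsilon)\sqrt{\frac{1+\varepsilon}2s\log s}$. For larger $c$ we have $\sqrt s\le e^{c/(1+\varepsilon)}$, so the bracket is bounded above independently of $s$. ∎

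### A.5 Proof that no general guarantee exists

*Proof of Theorem 7.* Let $h_2$ be the binary entropy. For small $\delta>0$, put $I_1=(I_0-h_2(\delta))/\delta>0$. Let $\mathbb P_1$, on an alphabet $\mathcal X_1$, be the source constructed for Theorem 5(b) with MI equal to $I_1$ and with $\varepsilon=1$. Add a new symbol $*$. Let $\mathbb P$ output $(*,*)$ with probability $1-\delta$, and a sample of $\mathbb P_1$ otherwise. This is a source with MI equal to $h_2(\delta)+\delta I_1=I_0$.

i) *The DV bound is exact.* Let $T=C+\log(d\mathbb P/d\mathbb Q)$ on the blocks $\{*\}^2$ and $\mathcal X_1^2$, and let $T=0$ elsewhere. The pointwise MI of $\mathbb P_1$ is PSD up to a constant, so $T$ is PSD for large $C$. As $C\to\infty$,
$$D(T)=I_0+C-\log\big(e^C+2\delta(1-\delta)\big)\to I_0 .$$
Hence $S=I_0$.

ii) *Bounded offsets certify almost nothing.* Let $T$ be tied with offset $c$. Its restriction to $\mathcal X_1^2$ is a tied critic for $\mathbb P_1$, with some offset $c_1$. Keeping one block at a time in $\mathbb E_{\mathbb Q}e^T$ gives
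$$T(*,*)\le c+2\log\frac1{1-\delta},\qquad c_1\le c+2\log\frac1\delta .$$
By Theorem 5(b), $\mathbb E_{\mathbb P_1}T\le c_1+1+3\sqrt{c_1I_1}$. Averaging the two blocks and using $\delta I_1\le I_0$,
$$D(T)\le2h_2(\delta)+\delta+3\sqrt{\delta I_0\big(c+2\log(1/\delta)\big)}.\tag{8}$$

Choose $B$, independently of $\delta$, so that $\pi(c)\ge I_0$ for all $c>B$. A critic with offset above $B$ has objective value at most $0$. For offsets at most $B$, the right side of (8) is below $\varepsilon$ once $\delta$ is small enough. Thus $V_\pi\le\varepsilon$. ∎
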